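# A short convergence proof for a cyclic algorithm for a finite family of Lipschitz pseudocontractive multi-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woldeamanuel, Sangago and Zegeye studied a cyclic Halpern–Ishikawa algorithm for finitely many Lipschitz pseudocontractive multi-valued self-mappings of a closed convex subset of a Hilbert space. Their main theorem asserts that, if a common fixed point exists and the parameters satisfy their conditions, the iterates converge strongly to the common fixed point nearest to the starting point. We give a short, self-contained proof. An elementary identity for upper limits replaces the lemmas of Xu and Maingé and the division into two cases, and a single subsequence handles all the mappings at once.

**Keywords:** Cyclic algorithm; Halpern–Ishikawa iteration; Hausdorff metric; Pseudocontractive multi-valued mapping; Strong convergence.

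**2010 AMS Subject Classification:** 47H10, 65J15.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $CB(K)$ is the collection of nonempty closed bounded subsets of $K$. We write $d(x,A)=\inf_{a\in A}\|x-a\|$, and
$$D(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}$$
for the Hausdorff metric.

For $T:K\to CB(K)$, put $F(T)=\{x\in K:x\in Tx\}$. The mapping $T$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in K$. It is *pseudocontractive* if $\langle u-v,x-y\rangle\le\|x-y\|^2$ whenever $u\in Tx$ and $v\in Ty$, that is, if
$$\langle (y-v)-(x-u),\,y-x\rangle\ge0,\qquad x,y\in K,\ u\in Tx,\ v\in Ty. \tag{1}$$
It is of *hemicontractive type* if $F(T)\ne\emptyset$ and
$$D^2(Tx,Tp)\le\|x-p\|^2+\|x-u\|^2,\qquad x\in K,\ u\in Tx,\ p\in F(T). \tag{2}$$

Let $T_i:K\to CB(K)$ be $L_i$-Lipschitz for $i=1,\dots,N$. Put $L=\max_iL_i$, $\mathcal F=\bigcap_iF(T_i)$ and $i(n)=(n\bmod N)+1$. Woldeamanuel, Sangago and Zegeye [13] considered the following combination of the iterations of Halpern [6] and Ishikawa [7], started at $x_1=w\in K$:
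$$\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nu_n, & u_n\in T_{i(n)}x_n,\\
z_n=(1-\gamma_n)x_n+\gamma_nw_n, & w_n\in T_{i(n)}y_n,\\
x_{n+1}=\alpha_nw+(1-\alpha_n)z_n, & n\ge1.
\end{cases} \tag{3}$$
The points $u_n$ and $w_n$ are chosen so that
$$\|u_n-w_n\|\le2D(T_{i(n)}x_n,T_{i(n)}y_n), \tag{4}$$
and the parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\alpha\le\gamma_n\le\beta_n\le\beta<\dfrac1{\sqrt{4L^2+1}+1}$ for all $n$.

Their main result [13, Theorem 4.1] is that $\{x_n\}$ converges strongly to the point of $\mathcal F$ nearest to $w$, provided the $T_i$ are pseudocontractive and $\mathcal F\neq\emptyset$. Daman and Zegeye [5] had earlier treated a Halpern–Ishikawa method for single-valued families.

**Remark 1.1.** The term $\beta_n$ is missing from (ii) in the statement of [13, Theorem 4.1]. However, the proof there quotes $\gamma_n\le\beta_n\le\beta$ as part of the hypothesis (see (38) and (39)), and Corollaries 3.1 and 4.3 there display the full chain. The theorem must be read in this way, because it is false when $\beta_n$ is unrestricted.

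**Example 1.1.** Take $K=H=\mathbb R$, $N=1$, $T_1x=\{-2x\}$, $w=1$ and $\beta_n=1/2$. Then $w_n=x_n$, so $x_n=1$ for all $n$, whatever $\alpha_n$ and $\gamma_n$ are. But $\mathcal F=\{0\}$.

The proof in [13] distinguishes two cases, according to whether the squared distance $a_n$ from $x_n$ to the intended limit is eventually nonincreasing. It uses the lemmas of Xu [14] and Maingé [10], and it imports the convexity of $F(T_i)$ and the demiclosedness of $I-T_i$ from earlier work. Saejung and Yotkaew [12] packaged this kind of case analysis into one scalar lemma, which reduces the problem to subsequences with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. This is the closest predecessor of our argument, and it gives short proofs such as that of Khatibzadeh and Mohebbi [8, Theorem 2.3]. Barros et al. [1, Lemma 3.1] recently used a related lemma in finite dimensions.

Applied to $\{a_n\}$, these devices control a single step of the iteration, and one step of (3) involves only one of the $N$ mappings. For $N\ge2$ a further argument is therefore needed. This also affects Case 2 of the proof in [13]: inequality (42) there, taken at the index $m_k$, bounds only the residual of $T_{i(m_k)}$, but the conclusion is drawn for every $T_i$.

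**Question.** Can one subsequence give the whole theorem, with neither a case analysis nor a separate treatment of $N\ge2$?

We show that it can. The idea is to choose indices at which $a_n$ approaches its upper limit. The distance cannot have dropped appreciably just before such an index, so the preceding $N$ residuals are all small. Section 2 proves the two lemmas we need. Section 3 gives the convergence argument, which also covers hemicontractive-type mappings under the additional hypotheses of Corollary 3.1. Section 4 deduces the main theorem.

## 2. Preliminaries

We use without proof only the following textbook facts about Hilbert spaces (see [3]). Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. A nonempty closed convex set $C$ has a unique point $p=P_C(w)$ nearest to $w$, and
$$\langle w-p,q-p\rangle\le0,\qquad q\in C. \tag{5}$$

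**Definition 2.1.** For $T:K\to CB(K)$, we call $I-T$ *demiclosed at zero* if $x_k\in K$, $x_k\rightharpoonup q$ and $d(x_k,Tx_k)\to0$ together imply $q\in F(T)$.

**Lemma 2.1.** *Let $\{a_n\}$ and $\{b_n\}$ be bounded real sequences such that*
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_{n+1},\qquad n\ge 1,$$
*where $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$. Then*
$$\limsup_{n\to\infty}a_n=\limsup_{n\to\infty}\min\{a_n,b_n\}.$$

**Proof.** Let $t>\limsup_n\min\{a_n,b_n\}$, and write $c^+=\max\{c,0\}$. For all large $n$, the inequality $a_{n+1}>t$ forces $b_{n+1}\le t$, and therefore
$$(a_{n+1}-t)^+\le(1-\alpha_n)(a_n-t)^+.$$
Since $\sum_n\alpha_n=\infty$, iterating gives $(a_n-t)^+\to0$, so $\limsup_na_n\le t$. This proves "$\le$", and "$\ge$" is obvious. ∎

The second lemma is a form of Minty's classical argument [11].

**Lemma 2.2.** *If $T:K\to CB(K)$ is $L$-Lipschitz and pseudocontractive, then*
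$$F(T)=\{q\in K:\ \langle y-v,y-q\rangle\ge0\ \text{ for all }y\in K,\ v\in Ty\}. \tag{6}$$
*Consequently, $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero.*

**Proof.** Taking $x=u=q$ in (1) gives "$\subseteq$". Conversely, let $q$ belong to the right-hand side. Choose $u\in Tq$ and $0<t<1/(1+L)$, and put $y=q+t(u-q)\in K$. For every $v\in Ty$,
$$0\le\langle y-v,u-q\rangle=\langle u-v,u-q\rangle-(1-t)\|u-q\|^2,$$
so $(1-t)\|u-q\|\le\|u-v\|$. Taking the infimum over $v$, we get
$$(1-t)\|u-q\|\le d(u,Ty)\le D(Tq,Ty)\le Lt\|u-q\|.$$
As $Lt<1-t$, it follows that $q=u\in Tq$. This proves (6).

Each inequality in (6) defines a closed convex set of points $q$, so $F(T)$ is closed and convex. Finally, let $x_k\rightharpoonup q$ and $d(x_k,Tx_k)\to0$. Then $q\in K$, and there are $u_k\in Tx_k$ with $x_k-u_k\to0$. Putting $(x,u)=(x_k,u_k)$ in (1) and letting $k\to\infty$ gives $\langle y-v,y-q\rangle\ge0$ for all $y\in K$ and $v\in Ty$. Hence $q\in F(T)$. ∎

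## 3. Convergence for a finite family of Lipschitz hemicontractive-type mappings

We state the result in terms of the three properties that the proof uses. Property (b) is the inner-product form of hemicontractivity.

**Theorem 3.1.** *Let $T_i:K\to CB(K)$ be $L_i$-Lipschitz for $i=1,\dots,N$. Suppose that*

(a) *$\mathcal F$ is nonempty, closed and convex;*

(b) *$\langle x-u,x-p\rangle\ge0$ for all $i$, $x\in K$, $u\in T_ix$ and $p\in\mathcal F$;*

(c) *each $I-T_i$ is demiclosed at zero.*

*If $\{x_n\}$ is generated by (3) and (4) under conditions (i) and (ii), then $x_n\to P_{\mathcal F}(w)$ strongly.*

**Proof.** Put $p=P_{\mathcal F}(w)$, $r_n=x_n-u_n$ and $s_n=x_n-w_n$, so that $y_n=x_n-\beta_nr_n$ and $z_n=x_n-\gamma_ns_n$. Condition (ii) gives $(1-\beta)^2>\beta^2(4L^2+1)$. Hence $\kappa:=\alpha^2(1-2\beta-4L^2\beta^2)>0$ and $2L\beta<1$. By (4),
$$\|s_n-r_n\|\le2L\beta_n\|r_n\|\le\|r_n\|. \tag{7}$$

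Applying (b) at $x_n$ and at $y_n$, we have
$$\begin{aligned}
0&\le\beta_n\langle r_n,x_n-p\rangle+\langle s_n-\beta_nr_n,\ x_n-p-\beta_nr_n\rangle\\
&=\langle s_n,x_n-p\rangle-\beta_n\langle s_n,r_n\rangle+\beta_n^2\|r_n\|^2.
\end{aligned}$$
Using this with $\gamma_n\le\beta_n$, and then (7) and (ii), we obtain
$$\begin{aligned}
\|z_n-p\|^2-\|x_n-p\|^2&=\gamma_n^2\|s_n\|^2-2\gamma_n\langle s_n,x_n-p\rangle\\
&\le\gamma_n\beta_n\big(\|s_n-r_n\|^2-(1-2\beta_n)\|r_n\|^2\big)\\
&\le-\kappa\|r_n\|^2.
\end{aligned} \tag{8}$$

By (8) and induction, all $x_n$ and $z_n$ lie in the closed ball with centre $p$ and radius $\|w-p\|$. In particular, $x_{n+1}-z_n=\alpha_n(w-z_n)\to0$. Define the bounded sequences
$$a_n=\|x_n-p\|^2,\qquad b_n=2\langle w-p,x_n-p\rangle.$$
Then (8) and (7) give, respectively,
$$\kappa\|r_n\|^2\le a_n-a_{n+1}+o(1),\qquad \|x_{n+1}-x_n\|\le2\|r_n\|+o(1). \tag{9}$$
Taking squared norms in $(x_{n+1}-p)-\alpha_n(w-p)=(1-\alpha_n)(z_n-p)$ and using (8), we also get
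$$a_{n+1}-\alpha_nb_{n+1}\le(1-\alpha_n)a_n.$$

Let $\ell=\limsup_na_n$. By Lemma 2.1 and the boundedness of $\{x_n\}$, there are indices $N<n_1<n_2<\cdots$ and a point $q$ such that
$$\min\{a_{n_k},b_{n_k}\}\to\ell\qquad\text{and}\qquad x_{n_k}\rightharpoonup q.$$
By the definition of $\ell$, we then have $a_{n_k}\to\ell$ and $\limsup_ka_{n_k-N}\le\ell$. Summing the first inequality of (9) over the $N$ indices preceding $n_k$ gives
$$\limsup_{k\to\infty}\ \kappa\sum_{j=1}^N\|r_{n_k-j}\|^2\le\limsup_{k\to\infty}\,(a_{n_k-N}-a_{n_k})\le0.$$
Thus $r_{n_k-j}\to0$ for $j=1,\dots,N$. The second inequality of (9) now shows that $x_{n_k-j}\rightharpoonup q$ for these $j$.

Each $T_i$ is used at some step $m_k\in\{n_k-N,\dots,n_k-1\}$. Since $x_{m_k}\rightharpoonup q$ and $d(x_{m_k},T_ix_{m_k})\le\|r_{m_k}\|\to0$, property (c) gives $q\in F(T_i)$. Hence $q\in\mathcal F$, and by (5),
$$\ell\le\lim_{k\to\infty}b_{n_k}=2\langle w-p,q-p\rangle\le0.$$
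Therefore $x_n\to p$. ∎

For hemicontractive-type mappings we obtain the following.

**Corollary 3.1.** *Let $T_1,\dots,T_N:K\to CB(K)$ be Lipschitz mappings of hemicontractive type that satisfy (a) and (c). Suppose that $T_ip=\{p\}$ for all $i$ and all $p\in\mathcal F$. Then every sequence generated by (3) and (4) under (i) and (ii) converges strongly to $P_{\mathcal F}(w)$.*

**Proof.** For $u\in T_ix$ and $p\in\mathcal F$, we have $\|u-p\|=d(u,T_ip)\le D(T_ix,T_ip)$. By (2),
$$2\langle x-u,x-p\rangle=\|x-u\|^2+\|x-p\|^2-\|u-p\|^2\ge0.$$
So (b) holds and Theorem 3.1 applies. ∎

**Remark 3.1.** Corollary 3.1 is [13, Theorem 3.1], with (ii) as in Remark 1.1 and demiclosedness as in Definition 2.1. The definition printed in [13] has $D(\{x_k\},Tx_k)$ in place of $d(x_k,Tx_k)$, but the proofs there use the version with $d$ (see (28) and (48)). The distinction does not affect the next section, where demiclosedness is not a hypothesis.

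## 4. Convergence for a finite family of Lipschitz pseudocontractive multi-valued mappings

We now obtain the main theorem of [13].

**Theorem 4.1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space. For $i=1,\dots,N$, let $T_i:K\to CB(K)$ be $L_i$-Lipschitz and pseudocontractive, and suppose that $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Let $\{x_n\}$ be generated from any $x_1=w\in K$ by (3) and (4), with parameters satisfying (i) and (ii). Then $\{x_n\}$ converges strongly to the point of $\mathcal F$ nearest to $w$.*

**Proof.** Lemma 2.2, applied to each $T_i$, gives (a) and (c), and formula (6) gives (b). The conclusion follows from Theorem 3.1. ∎

**Remark 4.1.** The proof uses the cyclic order only to ensure that every mapping occurs among any $N$ consecutive steps. If instead every mapping occurs among any $M$ consecutive steps, for a fixed $M$, the same proof works with a sum over $M$ indices. For earlier anchored methods, see Bauschke [2] (nonexpansive mappings in cyclic order) and Cegielski [4] (quasi-nonexpansive operators in almost cyclic order).

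**Remark 4.2.** Inequality (8) is Ishikawa's estimate [7] in the form used in [13], derived here from a single sum of two inner products. The proof of Lemma 2.1 is the usual proof of Xu's lemma [14], together with the observation that $b_{n+1}\le t$ is needed only when $a_{n+1}>t$. Threshold arguments of this kind are known; see, for example, [9, Lemma 3.4].

The simplification comes from the identity in Lemma 2.1 and its use to control the steps preceding $n_k$, for which we know of no earlier source. The subsequence it provides satisfies $\liminf_k(a_{n_k}-a_{n_k-j})\ge0$ for every fixed $j$. The case $j=1$ already gives the lemma of Saejung and Yotkaew [12] for bounded sequences, and the case $j=N$ handles the whole family with no further argument.
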